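# ON THE OPTIMAL LOCAL EFFICIENCY OF INEXACT SECANT METHODS FOR EQUATIONS OF THE SECOND KIND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $x=K\Phi(x)$ in a Hilbert space, near a regular solution, with $K$ compact and $\Phi'$ Hölder continuous at the solution. For every $K$ of infinite rank we determine, up to a factor $1+o(1)$, the least number of evaluations with which a deterministic method can guarantee the accuracy $\varepsilon\to0$, in exact arithmetic and from a sufficiently good starting point. This number is attained by an inexact secant method with memory, which does not use $K$ and cannot break down. For the singular values $\exp(1-i^\alpha)$, no choice of forcing terms bounded away from one allows an unpreconditioned Newton–Krylov method to attain it.

## 1. INTRODUCTION

A large nonlinear equation $F(x)=0$ is commonly solved by an inexact Newton method [7],

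$$F'(x_k)s_k=-F(x_k)+r_k,\qquad \|r_k\|\le\eta_k\|F(x_k)\|,\qquad x_{k+1}=x_k+s_k. \tag{1.1}$$

The step comes from a Krylov solver in which each product with $F'(x_k)$ costs one value of $F$ [4], and the forcing terms $\eta_k$ are chosen so as to save such values [9].

In [5], Cătinaş replaced $F'(x_k)$ by a divided difference $[x_{k-1},x_k;F]$ and related the speed of convergence to the size of the residuals. His motive was the better efficiency index of the secant method, and his reservation was that its denominators may vanish. This leads to three questions. How many values of $F$ are needed when all of them are counted, including those spent on divided differences and inner iterations? Is this number attained by a secant method free of breakdown? Is it attained by (1.1) with well-chosen forcing terms?

We study these questions for equations of the second kind,

$$F(x):=x-K\Phi(x)=0, \tag{1.2}$$

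in a real Hilbert space $H$. Here $K$ is a compact linear operator with singular values $1=\sigma_1\ge\sigma_2\ge\dots\ge0$, the sequence being continued by zeros if the rank is finite. This is the usual form of nonlinear integral equations and of preconditioned semilinear elliptic problems. Every system in $\mathbb R^n$ has this form with $K=I$.

Two extreme cases are classical. For linear equations, $k$ Krylov steps reduce the error by a factor $C^k\sigma_1\cdots\sigma_k$; see Moret [13] and the earlier work of Winther [19]. In $\mathbb R^n$, the secant method of Wolfe [20] uses one value per step, and its r-order is at least the positive root of $t^{n+1}=t^n+1$, provided the iterates stay in general position [15]. A stabilized version is given in [10].

Between these cases, Broyden-like methods converge superlinearly under compactness assumptions [11]. Anderson's method [1] is essentially GMRES on linear problems [18], and it converges linearly on contractions if its coefficients stay bounded [17]. Variants which discard old iterates converge superlinearly in $\mathbb R^n$ [6]. Lower bounds are known for scalar equations [3], linear equations [8], [14] and general contractions [12]. We know of no earlier matching bounds which account for both the singular values and the nonlinearity.

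Our answer is expressed by the following recurrence. Throughout, $p\in(0,1]$ is fixed.

**Definition 1.1.** *Given a nonincreasing sequence $\sigma=(\sigma_i)$ in $[0,1]$ and numbers $\delta\ge0$, $C>0$, define $E_k=E_k(\sigma,\delta,C)$ by*

$$E_k=\delta\,C^k\max_{I\subset\{0,\dots,k-1\}}\ \sigma_1\cdots\sigma_{k-|I|}\prod_{j\in I}E_j^{\,p},\qquad k=0,1,\dots \tag{1.3}$$

*We write $\bar E_k=E_k(\sigma,\frac12,1)$ and $\nu(\varepsilon)=\min\{k:\bar E_k\le\varepsilon\}$.*

The right side of (1.3) is nondecreasing in each $E_j$. Hence a nonnegative sequence which satisfies (1.3) with "$\le$" is bounded above by $(E_k)$, and similarly for "$\ge$".

The sequence $(\bar E_k)$ obeys a simple rule: *the ratio $\bar E_k/\bar E_{k-1}$ is the $k$-th largest term of the merged list*

$$\sigma_1,\sigma_2,\sigma_3,\dots;\qquad \bar E_0^{\,p},\bar E_1^{\,p},\bar E_2^{\,p},\dots$$

The first list alone gives the Krylov bound. For $K=I$ in $\mathbb R^n$ the rule becomes $\bar E_{k+1}=\bar E_k\bar E_{k-n}^{\,p}$. For $p=1$ this is the recurrence of Wolfe's method, and for $n=p=1$ it gives the order $\frac{1+\sqrt5}2$.

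Fix $\mu\ge2$ and $\delta\in(0,1)$. We denote by $\mathcal F$ the class of mappings (1.2), with $\Phi:H\to H$, which satisfy:

C1) there is $x^*$ with $F(x^*)=0$ and $\|\Phi(x^*)\|\le\delta$;

C2) $\Phi$ is Fréchet differentiable on the closed ball $B(x^*,1)$, $\|\Phi'(x^*)\|\le\mu$, and $\|\Phi'(x)-\Phi'(x^*)\|\le\mu\|x-x^*\|^p$ on this ball;

C3) $F'(x^*)$ is invertible and $\|F'(x^*)^{-1}\|\le\mu$.

Condition C1) says that the origin is a good starting point. If $\tilde x$ is any point close enough to $x^*$, the condition holds after the origin is moved to $\tilde x-F(\tilde x)$.

**Definition 1.2.** *A method with $k$ evaluations chooses $k$ points successively, receives the value of $\Phi$ at each, and returns a point of $H$. Its choices are arbitrary deterministic functions of $K,p,\mu,\delta$ and of the values already received. We denote by $N_{\rm opt}(\varepsilon)$ the least $k$ for which some such method has error at most $\varepsilon$ for all $F\in\mathcal F$.*

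In Section 2 we construct a secant method which uses only $p$ and one value of $F$ per step, and we bound its errors by a sequence (1.3). In Section 3 we bound the worst-case error of every method from below by a sequence of the same type. Both results hold in any dimension. In Section 4 we deduce the main theorem: if $K$ has infinite rank and $\delta$ is small enough, then $N_{\rm opt}(\varepsilon)\sim\nu(\varepsilon)$ and the secant method attains this number. Section 5 gives a negative answer to the third question for $\sigma_i=\exp(1-i^\alpha)$. Arithmetic is exact throughout, and only evaluations are counted.

## 2. LOCAL CONVERGENCE OF AN INEXACT SECANT METHOD WITH MEMORY

In general no linear operator is a divided difference of $F$ for all pairs of iterates at once. Such an operator does exist once every iterate is given an additional coordinate of its own.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $x_0=0$. If some $F(x_k)$ vanishes, we stop and take all later iterates equal to $x_k$. Otherwise, given $x_0,\dots,x_k$, we form in $H\oplus\ell^2$ the vectors

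$$X_j=(x_j,\omega_je_j),\qquad Y_j=(F(x_j),\omega_je_j),\qquad \omega_j=(j+1)\|F(x_j)\|^{1+p}.$$

Let $\mathcal S_k=\operatorname{span}\{X_j-X_0:j\le k\}$, and let $\mathcal Y_k$ be the affine hull of $Y_0,\dots,Y_k$. One step of the method is as follows.

1. Find the element $P_k$ of least norm in $\mathcal Y_k$, and put $\rho_k=\|P_k\|$.
2. Choose a unit vector $t_k\in\operatorname{span}\{Y_0,\dots,Y_k\}$ orthogonal to $\mathcal S_k$, with $\beta_k:=\langle t_k,P_k\rangle/\rho_k\ge0$.
3. Write $Q_k:=(1-\beta_k)P_k+\rho_kt_k$ as $\sum_{j\le k}c_jY_j$, and set

$$x_{k+1}=\sum_{j=0}^kc_j\big(x_j-F(x_j)\big). \tag{2.1}$$

These operations need only the inner products of the stored vectors $x_j$ and $F(x_j)$. Step 1 minimizes

$$\Big\|\sum_j a_jF(x_j)\Big\|^2+\sum_ja_j^2\omega_j^2\qquad\text{subject to }\sum_ja_j=1,$$

so the method is a regularized form of Anderson's method. Regularization of this least squares problem appears in [16], and secant equations weighted by distance appear in [2]. Steps 2 and 3 ensure that a new direction is explored even when $\rho_k$ stagnates.

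**Lemma 2.1.** *Steps 1–3 can always be carried out, and*

$$Q_k\in\mathcal Y_k,\qquad \|Q_k\|\le\sqrt2\,\rho_k,\qquad \langle Q_k,t_k\rangle\ge\rho_k .$$

*In particular, $\sum_jc_j=1$.*

*Proof.* Since $\omega_j>0$, the $Y_j$ are linearly independent. Hence $\rho_k>0$, and $t_k$ exists because $\dim\mathcal S_k=k$. A vector $Q$ in the span of the $Y_j$ lies in $\mathcal Y_k$ exactly when $\langle Q,P_k\rangle=\rho_k^2$, and $Q_k$ satisfies this equation. Finally, $0\le\beta_k\le1$, $\|Q_k\|^2=(2-\beta_k^2)\rho_k^2$ and $\langle Q_k,t_k\rangle=(1+\beta_k-\beta_k^2)\rho_k$. □

Let $\operatorname{vol}(h_1,\dots,h_m)$ be the square root of the Gram determinant. For a bounded operator $T$ between Hilbert spaces, let $D_m(T)$ be the supremum of $\operatorname{vol}(Th_1,\dots,Th_m)$ over orthonormal systems. We put $D_0(T)=1$, and $D_m(T)=0$ if there is no such system. We shall use the standard relations

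$$\operatorname{vol}(Th_1,\dots,Th_m)\le D_m(T)\operatorname{vol}(h_1,\dots,h_m)\le D_m(T)\prod_i\|h_i\| \tag{2.2}$$

and $D_m(K)=\sigma_1\cdots\sigma_m$.

**Lemma 2.2.** *For $m\ge1$:*

1) *$D_m(T_1T_2)\le D_m(T_1)D_m(T_2)$;*
2) *if $\|T_1h\|\le\|T_2h\|$ for all $h$, then $D_m(T_1)\le D_m(T_2)$;*
3) *if $T_1-T_2$ has rank at most one, then $D_m(T_1)\le\|T_1\|D_{m-1}(T_2)$. In particular, $D_m(T_1)\le\|T_1\|$ if $T_1-I$ has rank at most one.*

*Proof.* Part 1) follows from (2.2). Part 2) holds because the determinant is monotone on positive semidefinite matrices. For 3), the volume of the image of an orthonormal system depends only on its span. This span has an orthonormal basis with $m-1$ vectors in $\ker(T_1-T_2)$. □

**Theorem 2.3.** *There are $\delta_0>0$ and $C\ge1$, depending only on $p$ and $\mu$, such that for $\delta\le\delta_0$ and every $F\in\mathcal F$ the iterates (2.1) satisfy*

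$$\|x_k-x^*\|\le E_k(\sigma,\delta,C),\qquad k\ge0. \tag{2.3}$$

*There is $\delta_1\in(0,\delta_0]$, depending also on $\sigma$, such that for $\delta\le\delta_1$ the right side is at most $2^{-k}$.*

*Proof.* Put $A=F'(x^*)$ and $q(x)=\Phi(x)-\Phi(x^*)-\Phi'(x^*)(x-x^*)$. Then $F(x)=A(x-x^*)-Kq(x)$, and $\|q(x)\|\le\mu\|x-x^*\|^{1+p}$ on $B(x^*,1)$. With $R=(2\mu^2)^{-1/p}$, we obtain on $B(x^*,R)$

$$\|x-x^*\|\le2\mu\|F(x)\|,\quad \|q(x)\|\le4\mu^3\|F(x)\|^{1+p},\quad \|\Phi(x)-\Phi(x^*)\|\le2\mu\|x-x^*\|. \tag{2.4}$$

*A common divided difference.* Suppose that $x_0,\dots,x_k$ lie in $B(x^*,R)$ and differ from $x^*$. Define $\Theta:\ell^2\to H$ by $\Theta e_j=q(x_j)/\omega_j$ for $j\le k$ and $\Theta e_j=0$ for $j>k$. By (2.4), $\|\Theta e_j\|\le4\mu^3/(j+1)$, so $\|\Theta\|\le6\mu^3$. The operator

$$\mathcal A(u,w)=(Au-K\Theta w,\ w)$$

is invertible on $H\oplus\ell^2$, with $\|\mathcal A^{-1}\|\le\Lambda:=1+\mu(1+6\mu^3)$. With $X^*=(x^*,0)$ we have the exact relations

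$$Y_j=\mathcal A(X_j-X^*),\qquad j\le k. \tag{2.5}$$

Thus $\mathcal A(X_i-X_j)=Y_i-Y_j$ for all $i,j\le k$, and step 1 solves the inexact secant equation $\mathcal As=-Y_k+P_k$ with the least possible residual over $s\in\mathcal S_k$.

*The iterates stay in the ball.* Since $x_j-F(x_j)=K\Phi(x_j)$ and $\sum c_j=1$, we have $x_{k+1}-x^*=Kh_{k+1}$, where

$$h_{k+1}=\sum_jc_j\big(\Phi(x_j)-\Phi(x^*)\big)=\Phi'(x^*)u+\Theta w,\qquad (u,w)=\sum_jc_jX_j-X^*=\mathcal A^{-1}Q_k .$$

Hence $\|h_{k+1}\|\le C_1\rho_k$ with $C_1=\sqrt2\,\Lambda(\mu+6\mu^3)$. Also $x_0-x^*=Kh_0$ with $h_0=-\Phi(x^*)$. For small $\delta_0$ we have $x_0\in B(x^*,R)$ and

$$\rho_k\le\|Y_0\|\le2(1+2\mu)\delta\le R/C_1.$$

By induction, all the iterates lie in $B(x^*,R)$.

Put $u_0=\delta$ and $u_j=\rho_{j-1}$ for $j\ge1$. Then $\|x_j-x^*\|\le\|h_j\|\le C_1u_j$. With $g_j=h_j-\Phi(x_j)+\Phi(x^*)$ and $C_2=(1+2\mu)C_1$,

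$$F(x_j)=Kg_j,\qquad \|g_j\|\le C_2u_j,\qquad \omega_j\le C_2^2(j+1)u_j^{1+p}. \tag{2.6}$$

*Two estimates of a volume.* Let $k\ge1$, suppose that $F(x_0),\dots,F(x_{k-1})$ are nonzero, and put $V=\operatorname{vol}(Y_0,\dots,Y_{k-1})$. Let $j\le k-2$, and let $c_i$ be the coefficients of $Q_j$. By (2.1),

$$X_{j+1}-\sum_{i\le j}c_iX_i=-Q_j+(0,\omega_{j+1}e_{j+1}).$$

The unit vector $t_j$ is orthogonal to $\mathcal S_j$ and to $(0,e_{j+1})$. By Lemma 2.1, the displayed vector is therefore at distance at least $\rho_j$ from $\mathcal S_j$. Applying $\mathcal A$ and using (2.5), we get $\operatorname{dist}(Y_{j+1},\mathcal Y_j)\ge\rho_j/\Lambda$. Consequently

$$V=\rho_{k-1}\operatorname{vol}(Y_1-Y_0,\dots,Y_{k-1}-Y_0)=\rho_{k-1}\prod_{j=0}^{k-2}\operatorname{dist}(Y_{j+1},\mathcal Y_j)\ge\Lambda^{-k}u_1\cdots u_k .$$

On the other hand, the Gram matrix of the $Y_j$ is that of the $F(x_j)$ plus $\operatorname{diag}(\omega_j^2)$. Expansion in principal minors gives

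$$V^2=\sum_{I\subset\{0,\dots,k-1\}}\operatorname{vol}\big(F(x_j):j\notin I\big)^2\prod_{j\in I}\omega_j^2 .$$

We bound each of the $2^k$ terms by (2.2) and (2.6), compare the two estimates of $V$, and cancel $u_1\cdots u_{k-1}$. The result is

$$u_k\le\delta\,(\sqrt2\,\Lambda C_2^2)^k\max_I\ \sigma_1\cdots\sigma_{k-|I|}\prod_{j\in I}(j+1)u_j^p .$$

Let $b=\max\{2^{1/p},C_1\}$ and $v_j=b^ju_j$. Then $(j+1)u_j^p\le v_j^p$ and $\|x_j-x^*\|\le v_j$. So $(v_k)$ satisfies (1.3) with "$\le$" and $C=\sqrt2\,\Lambda C_2^2b$, which proves (2.3).

Finally, $\Gamma=\prod_i\max\{1,2C\sigma_i\}$ is finite. If $2C(\Gamma\delta)^p\le1$, induction in (1.3) gives $E_k\le\Gamma\delta\,2^{-k}\le2^{-k}$. □

*Remark* 2.4. No assumption is made on the position of the iterates or on the size of the $c_j$, and $K\Phi$ need not be a contraction. About $K$ the proof uses only $D_m(K)\le\sigma_1\cdots\sigma_m$. The theorem therefore holds, with the same constants, for all discretizations which satisfy C1)–C3) and whose singular values are bounded by $(\sigma_i)$.

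## 3. A LOWER BOUND FOR ALL DETERMINISTIC METHODS

We use a resisting oracle, as in [3], [12], [14]: the equation is built while the method runs. The main point is to measure the freedom left in the equation by the volumes $D_m$ of an operator, and to bound in two different ways the loss caused by one evaluation.

**Lemma 3.1.** *If $\Phi$ is of class $C^2$ on $H$ and $\|\Phi''(x)\|\le b\|x-z\|^{p-1}$ for all $x\ne z$, then $\|\Phi'(x)-\Phi'(y)\|\le(2b/p)\|x-y\|^p$ for all $x,y$.*

*Proof.* Parametrize the line through $x$ and $y$ by arc length $t$, measured from the point nearest to $z$. Then $\|\Phi''\|\le b|t|^{p-1}$ on this line, and the integral of $|t|^{p-1}$ over an interval of length $l$ is at most $2l^p/p$. □

**Theorem 3.2.** *Let $s=\lceil1/p\rceil+2$ and $\sigma'=(\sigma_{s+1},\sigma_{s+2},\dots)$. There are $c,\delta_2\in(0,1)$, depending only on $p$, with the following property. If $\delta\le\delta_2$, then for every $k$ and every method with $k$ evaluations there is $F\in\mathcal F$ for which the error of the method is at least*

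$$E_k(\sigma',\delta',c),\qquad \delta'=\tfrac14c^2\delta\,\sigma_1\cdots\sigma_s .$$

*Proof.* Denote the points chosen by the method by $x_1,\dots,x_k$ and its output by $x_{k+1}$, and put $x_0=0$. We construct smooth mappings $F_j=I-K\Phi_j$ with zeros $z_j$, for $j=0,\dots,k+1$. The answer given at $x_j$ is $\Phi_j(x_j)$, and later stages do not change this value. We write $ab^*$ for the operator $h\mapsto\langle b,h\rangle a$.

*Step 1. Notation.* Let $\mathcal H$ be the orthogonal sum of copies of $H$ numbered $0,\dots,k+1$, and let $\mathcal H_j$ be the sum of the copies $0,\dots,j$. Fix a smooth radial function $\chi:H\to[0,1]$ equal to $1$ for $\|x\|\le\frac14$ and to $0$ for $\|x\|\ge\frac12$. We shall choose positive radii with $U_0=U_1=\delta/2$ and $U_{j+1}\le U_j/2$ for $j\ge1$. Put

$$\psi_0(x)=x,\qquad \psi_j(x)=U_j^p\,\chi\Big(\frac{x-z_{j-1}}{U_j}\Big)(x-\xi_j),\quad j\ge1,$$

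where $\xi_j=x_j$ if $\|x_j-z_{j-1}\|<U_j/2$, and $\xi_j=z_{j-1}$ otherwise. In both cases $\psi_j(x_j)=0$. For $j\ge1$ and an absolute constant $c_0$,

$$\|\psi_j'\|\le c_0U_j^p,\qquad\|\psi_j''\|\le c_0U_j^{p-1}.$$

Let $\Psi_j=(\psi_0,\dots,\psi_j,0,\dots,0):H\to\mathcal H_j$. We take $\delta_2$ so small that $c_0\sum_{j\ge1}(2^{-j}\delta_2)^p\le1$, which gives $\|\Psi_j'\|\le2$. Finally, let $\gamma=\min\{1/24,\ p/(6c_0)\}$.

At stage $j$ there will be linear contractions $W_j$ on $\mathcal H$ and $Z_j$ on $H$. The operator $W_j$ maps $\mathcal H_j$ into itself and is the identity on $\mathcal H_j^\perp$. The following properties will hold:

(a) $W_j\Psi_j(x_i)=0$ for $i\le j$, and $\|W_j\Psi_j(z_j)\|\ge U_{j+1}$;

(b) on $B(z_j,U_{j+1}/2)$ the mappings $\Phi_j$ and $\Psi_j$ are affine, and the derivative of $\Psi_j$ is $J_j=(I,U_1^pI,\dots,U_j^pI,0,\dots,0)$;

(c) $\|\Phi_j'\|\le\frac12$ on $H$.

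By (c), the zero $z_j$ is unique, and $A_j=F_j'(z_j)$ satisfies $\|A_j^{-1}\|\le2$. We put $G_j=A_j^{-1}KZ_j$, so that $\|G_j\|\le2$. By (a) and $\|\Psi_j'\|\le2$,

$$\|x_i-z_j\|\ge U_{j+1}/2,\qquad i\le j. \tag{3.1}$$

*Step 2. The construction.* Choose $v$ with $\|v\|=\|Kv\|=\delta/2$. Then (a)–(c) hold with $\Phi_0\equiv v$, $z_0=Kv$, $W_0=I$ and $Z_0=I$.

Let $j\ge1$, and let $x_j$ be given. By (3.1) at stage $j-1$, the function $\psi_j$ vanishes at $x_0,\dots,x_{j-1}$ as well as at $x_j$. By (a) there is $a_j\in\mathcal H_{j-1}$ with $\|a_j\|\le1$ and $\langle a_j,W_{j-1}\Psi_{j-1}(z_{j-1})\rangle=U_j$. Define

$$f_j=W_{j-1}^*a_j,\qquad S_j=I-\tfrac12a_ja_j^*,\qquad W_j=\Pi_jS_jW_{j-1},\qquad T_j=W_jJ_jG_{j-1},$$

where $\Pi_j$ is the orthogonal projector onto the orthogonal complement of the vector $S_jW_{j-1}\Psi_j(x_j)\in\mathcal H_{j-1}$. The first part of (a) then holds at stage $j$.

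The operator $T_j$ is compact and $\|T_j\|\le4$. It is nonzero, since its $j$-th component is $U_j^pG_{j-1}$ and all the $Z_i$ will be invertible. Take a unit vector $w_j$ with $\|T_jw_j\|=\|T_j\|$. With a sign $\epsilon=\pm1$ to be chosen below, put

$$y_j=\epsilon\gamma Z_{j-1}w_j,\qquad Z_j=Z_{j-1}\big(I-\tfrac12w_jw_j^*\big),\qquad U_{j+1}=\tfrac12\gamma U_j\|T_j\|,$$

$$\Phi_j(x)=\Phi_{j-1}(x)+\langle f_j,\Psi_{j-1}(x)\rangle\,y_j .$$

By (a), the values at $x_0,\dots,x_{j-1}$ are unchanged. Also $U_{j+1}\le2\gamma U_j$.

To check (c), observe that

$$W_j^*W_j\le W_{j-1}^*W_{j-1}-\tfrac34f_jf_j^*,\qquad Z_jZ_j^*=Z_{j-1}Z_{j-1}^*-\tfrac34\gamma^{-2}y_jy_j^* .$$

Summation gives $\sum_{i\le j}f_if_i^*\le\frac43I$ and $\sum_{i\le j}y_iy_i^*\le\frac43\gamma^2I$. Since $f_i\in\mathcal H_{i-1}$, we obtain, by the Cauchy–Schwarz inequality,

$$\Phi_j=v+\Big(\sum_{i\le j}y_if_i^*\Big)\Psi_j,\qquad \Big\|\sum_{i\le j}y_if_i^*\Big\|\le\tfrac43\gamma . \tag{3.2}$$

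This proves (c) for either sign.

To locate the zero, put $u=J_{j-1}^*f_j$ and $d=G_{j-1}w_j$. Both vectors have norm at most $2$. On $B(z_{j-1},U_j/4)$ the mapping $\Psi_j$ is affine with derivative $J_j$, and

$$F_j(x)=A_{j-1}(x-z_{j-1})-\big(U_j+\langle u,x-z_{j-1}\rangle\big)Ky_j. \tag{3.3}$$

Since $Ky_j=\epsilon\gamma A_{j-1}d$, the zero is

$$z_j=z_{j-1}+\lambda d,\qquad\lambda=\frac{\epsilon\gamma U_j}{1-\epsilon\gamma\langle u,d\rangle}.$$

Indeed, $\frac12\gamma U_j\le|\lambda|\le2\gamma U_j$, so that

$$B(z_j,U_{j+1}/2)\subset B(z_{j-1},5\gamma U_j),\qquad 5\gamma<\tfrac14 . \tag{3.4}$$

This also proves (b). Moreover,

$$W_j\Psi_j(z_j)=W_j\Psi_j(z_{j-1})+\lambda T_jw_j,$$

and $\lambda$ has the sign $\epsilon$. We choose $\epsilon$ so that the two terms on the right have a nonnegative inner product. Their sum then has norm at least $|\lambda|\,\|T_j\|\ge U_{j+1}$, which completes (a).

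*Step 3. The mapping $F=F_{k+1}$ belongs to $\mathcal F$.* Let $\Phi=\Phi_{k+1}$ and $x^*=z_{k+1}$. Since $\Phi(0)=v$ and $\|x^*\|\le\|\Phi(x^*)\|$, property (c) gives $\|\Phi(x^*)\|\le2\|v\|=\delta$. It also gives C3) and the bound on $\Phi'(x^*)$.

The derivative $\psi_j''$ vanishes outside the shell $U_j/4\le\|x-z_{j-1}\|\le U_j/2$. By (3.4) these shells are disjoint, and $\|x-x^*\|\le U_j$ on the $j$-th one. Hence (3.2) gives $\|\Phi''(x)\|\le\frac43\gamma c_0\|x-x^*\|^{p-1}$, and C2) follows from Lemma 3.1. By (3.1), the error of the method on $F$ is at least $U_{k+2}/2$.

*Step 4. The loss caused by one evaluation.* Put $T_0=J_0K$. We claim that for $0\le j\le k$ and $m\ge1$,

$$D_m(T_j)\le12\,U_{j+1}^{-p}D_m(T_{j+1}),\qquad D_m(T_j)\le12\,\|T_j\|D_{m-1}(T_{j+1}). \tag{3.5}$$

For $j\ge1$, (3.3) gives $A_j=A_{j-1}-Ky_ju^*$. Therefore $A_jG_{j-1}=KZ_{j-1}(I-\epsilon\gamma w_ju^*G_{j-1})$, that is,

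$$G_{j-1}=G_jM_j,\qquad M_j=(I+w_jw_j^*)(I-\epsilon\gamma w_ju^*G_{j-1}).$$

Here $M_j-I$ has rank at most one, $\|M_j\|\le3$ and $\|M_j^{-1}\|\le2$. Put $M_0=I$. Then for all $j\ge0$ the operator $T=S_{j+1}W_jJ_jG_j$ satisfies $T_j=S_{j+1}^{-1}TM_j$. Since $\|S_{j+1}^{-1}\|\le2$, Lemma 2.2 gives

$$D_m(T_j)\le6D_m(T),\qquad \|T\|\le2\|T_j\|. \tag{3.6}$$

Write $\Pi=\Pi_{j+1}$ and $t=U_{j+1}^p\le1$. Since $\|Th\|\le2\|G_jh\|$, we have

$$\|T_{j+1}h\|^2=\|\Pi Th\|^2+t^2\|G_jh\|^2\ge\big\|\big(\Pi+\tfrac t2(I-\Pi)\big)Th\big\|^2\ge\|\Pi Th\|^2 .$$

The inverse of $\Pi+\frac t2(I-\Pi)$ has norm at most $2/t$ and differs from $I$ by an operator of rank at most one. So Lemma 2.2 gives $D_m(T)\le(2/t)D_m(T_{j+1})$. As $T-\Pi T$ has rank at most one, the same lemma gives $D_m(T)\le\|T\|D_{m-1}(T_{j+1})$. Together with (3.6), these inequalities prove (3.5).

*Step 5. The recurrence.* Start from $D_m(T_0)=\sigma_1\cdots\sigma_m$. Apply the first inequality of (3.5) $j$ times and then the second one $m-1$ times. Since $D_1(T_i)=\|T_i\|\le2U_{i+1}/(\gamma U_i)$ for all $i\ge0$, we obtain, with $c=\gamma/24$,

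$$U_{j+m}\ge c^{j+m}\,\sigma_1\cdots\sigma_m\,U_j\,(U_1\cdots U_j)^p,\qquad j\ge0,\ m\ge1,\ j+m\le k+2. \tag{3.7}$$

Let $V_l=U_{l+2}/2$, $r=\lceil1/p\rceil$ and $0\le i\le l\le k$. If $i\ge r$, we use (3.7) with $j=i-r$ and $m=l-i+s$, noting that $U_j\ge(U_{j+1}\cdots U_{j+r})^p$. If $i<r$, we use it with $j=0$ and $m=l+2\le l-i+s$. In both cases

$$V_l\ge\delta'c^l\,\sigma_{s+1}\cdots\sigma_{s+l-i}\,(V_0\cdots V_{i-1})^p .$$

Since $(V_l)$ decreases, it satisfies (1.3) with "$\ge$" for the data $(\sigma',\delta',c)$. Hence $V_k\ge E_k(\sigma',\delta',c)$. □

*Remark* 3.3. The mappings $\Phi$ constructed above are contractions whose derivatives are Hölder continuous on all of $H$, with constant at most $1$. Adding these hypotheses to C1)–C3) therefore does not change the results of Sections 3 and 4.

## 4. THE OPTIMAL RATE OF CONVERGENCE

In this section $K$ has infinite rank, so that $\sigma_i>0$ and $\sigma_i\to0$. The bounds of Theorems 2.3 and 3.2 differ in their constants and in finitely many singular values. We show that this has a negligible effect on the number of steps.

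**Lemma 4.1.** *Let $E_k=E_k(\sigma,\delta,C)$ with $C\ge1$, and suppose that $E_k\le1$ for all $k$ and $E_k\to0$. Let $E_k'=E_k(\sigma',\delta',c)$, where $\sigma'=(\sigma_{s+1},\sigma_{s+2},\dots)$ for some $s\ge0$, and $\delta',c\in(0,1]$. Then for every $\tau>0$ there is $k_0$ such that*

$$E_l\le E_k'\qquad\text{whenever } l\ge(1+\tau)k+k_0 .$$

*Proof.* Let $\pi_r$ be the product of the $r$ largest terms of the list formed by all the $\sigma_i$ and all the $E_j^p$. The terms are at most $1$ and tend to $0$, so $\pi_r^{1/r}\to0$. Put $m_0=\lceil(s+1)/\tau\rceil$ and $b=\sigma_{s+1}\cdots\sigma_{s+m_0}$. Choose an integer $k_0$ such that

$$(C/c)^{(1+1/\tau)r}\,\pi_r\le b\,\delta',\qquad r\ge k_0. \tag{4.1}$$

Let $k\ge0$, assume the assertion for all $i<k$, and let $l\ge(1+\tau)k+k_0$. Write

$$E_l=\delta C^l\,\sigma_1\cdots\sigma_m\,(\alpha_0\cdots\alpha_{l-m-1})^p,$$

where $\alpha_0\ge\alpha_1\ge\dots$ are the numbers $E_j$, $j\in I$, for a maximizing set $I$ in (1.3). Put $\varphi(i)=\lceil(1+\tau)i\rceil+k_0$. For $i<k$, at most $\varphi(i)$ of the $E_j$ exceed $E_i'$. Hence $\alpha_{\varphi(i)}\le E_i'$ whenever $i<k$ and $\varphi(i)<l-m$. Let $0,\dots,i'-1$ be the indices with these two properties, and let $m'=k-i'$.

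If $m'>m_0$, then $\varphi(i')\ge l-m$, whence $m\ge(1+\tau)m'-1\ge m'+s$. In this case $\sigma_{s+1},\dots,\sigma_{s+m'}$ occur among $\sigma_1,\dots,\sigma_m$. If $m'\le m_0$, their product is at least $b$.

In either case, among the $l$ factors $\sigma_i$ and $\alpha_j^p$ of $E_l$ we can select at most $k$ whose product does not exceed

$$b^{-1}\sigma_{s+1}\cdots\sigma_{s+m'}\,(E_0'\cdots E_{i'-1}')^p\le\frac{E_k'}{b\,\delta'c^k}.$$

The remaining factors have product at most $\pi_r$, where $r=l-k$. Since $r\ge k_0$ and $k\le l\le(1+1/\tau)r$, (4.1) gives $E_l\le E_k'$. □

Let $N_{\rm sec}(\varepsilon)$ be the least $k$ such that the iterates (2.1) satisfy $\|x_l-x^*\|\le\varepsilon$ for all $l\ge k$ and all $F\in\mathcal F$. The iterate $x_k$ is computed from $k$ values of $F$.

**Theorem 4.2.** *Let $K$ be a compact operator of infinite rank with $\|K\|=1$, and let $\delta\le\min\{\delta_1,\delta_2\}$. Then*

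$$\lim_{\varepsilon\to0}\frac{N_{\rm opt}(\varepsilon)}{\nu(\varepsilon)}=\lim_{\varepsilon\to0}\frac{N_{\rm sec}(\varepsilon)}{\nu(\varepsilon)}=1 .$$

*Proof.* We have $0<\bar E_k\le\frac12$. Only finitely many terms of the merged list exceed $2^{-p}$, so $\bar E_k\to0$. Thus $\nu(\varepsilon)$ is finite and tends to infinity.

Fix $\tau>0$. Lemma 4.1, applied to the sequence of Theorem 2.3 and to $E'=\bar E$, gives $N_{\rm sec}\le(1+\tau)\nu+O(1)$. Applied to $E=\bar E$ and to the sequence of Theorem 3.2, it gives $\nu\le(1+\tau)N_{\rm opt}+O(1)$. Since $N_{\rm opt}\le N_{\rm sec}$ and $\tau$ is arbitrary, the result follows. □

We can now decide exactly when the nonlinearity costs nothing, to leading order. Put

$$g(k)=-\ln(\sigma_1\cdots\sigma_k),\qquad \nu_{\rm lin}(\varepsilon)=\min\{k:\sigma_1\cdots\sigma_k\le\varepsilon\}.$$

Asymptotically, $\nu_{\rm lin}$ is the number of steps given by the Krylov bound for linear equations.

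**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, $N_{\rm opt}(\varepsilon)\sim\nu_{\rm lin}(\varepsilon)$ if and only if*

$$g(k)=o\big(k\,g(\lfloor\theta k\rfloor)\big)\quad\text{as }k\to\infty,\quad\text{for every }\theta\in(0,1). \tag{4.2}$$

*Proof.* The sequence $g$ is convex, $g(0)=0$ and $g(k+1)-g(k)\to\infty$. The numbers $a_l=-\ln\bar E_l$ are nondecreasing, tend to infinity, and satisfy

$$a_l=\ln2+\min_{0\le j\le l}\big\{g(l-j)+p(a_0+\dots+a_{j-1})\big\}. \tag{4.3}$$

In particular $a_l\le\ln2+g(l)$, so $\nu\ge\nu_{\rm lin}-1$ for small $\varepsilon$.

Assume (4.2), and fix $\tau\in(0,1)$. There is $k_1$ such that $p\,i\,g(i)\ge g(k)$ for $k>k_1$ and $i=\lfloor\tau k/3\rfloor$. Choose $k_0$ with $a_{k_0}\ge g(k_1)$. We show by induction on $k$ that $a_l\ge g(k)$ for $l\ge(1+\tau)k+k_0$. This is clear for $k\le k_1$. For $k>k_1$, let $j$ attain the minimum in (4.3). If $l-j\ge k$ we are done. Otherwise $j>3i+k_0$, so each of $a_{j-i},\dots,a_{j-1}$ is at least $g(i)$, and $a_l\ge p\,i\,g(i)\ge g(k)$. Hence $\nu\le(1+\tau)\nu_{\rm lin}+O(1)$.

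Conversely, let $\nu\sim\nu_{\rm lin}$, let $0<2\tau<\theta<1$, and put $i=\lfloor\tau k\rfloor$. For large $k$ we have $a_{k+i}\ge g(k)$. Taking $j=2i$ in (4.3), we get

$$g(k)\le\ln2+g(k-i)+2i\big(\ln2+g(2i)\big).$$

By convexity $g(k-i)\le(1-i/k)g(k)$, so $g(k)\le3k\,g(2i)$ for large $k$. By convexity again, $g(2i)\le(2i/\lfloor\theta k\rfloor)\,g(\lfloor\theta k\rfloor)$. The upper limit of $g(k)/(k\,g(\lfloor\theta k\rfloor))$ is therefore at most $6\tau/\theta$, and we let $\tau\to0$. □

*Remark* 4.4. Condition (4.2) holds whenever $g(2k)=O(g(k))$. For instance, for $\alpha>0$,

$$N_{\rm opt}(\varepsilon)\sim\frac{\ln(1/\varepsilon)}{\alpha\ln\ln(1/\varepsilon)}\qquad\text{if }\sigma_i=i^{-\alpha},$$

$$N_{\rm opt}(\varepsilon)\sim\big((1+\alpha)\ln(1/\varepsilon)\big)^{1/(1+\alpha)}\qquad\text{if }\sigma_i=\exp(1-i^\alpha). \tag{4.4}$$

These expressions do not depend on $p$. The condition fails for $\sigma_i=\exp(2-2^i)$.

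## 5. COMPARISON WITH INEXACT NEWTON METHODS

**Definition 5.1.** *A Newton–Krylov method is an iteration (1.1) with $x_0=0$, $\eta_k\le\bar\eta<1$ and*

$$s_k\in\operatorname{span}\{F'(x_k)^iF(x_k):0\le i<m_k\}.$$

*The quantities $\eta_k$, $m_k$, $s_k$ may be any deterministic functions of $K$, of the required accuracy, and of the values of $F$ and $F'$ at $x_0,\dots,x_k$. The cost of $x_l$ is $M_l=m_0+\dots+m_{l-1}$.*

Thus a step is charged for one value of $F$ and only $m_k-1$ products with $F'(x_k)$. The definition includes Newton–GMRES with any rule for forcing terms not exceeding $\bar\eta$. It excludes further preconditioning and the reuse of earlier Krylov spaces.

**Theorem 5.2.** *Let $\sigma_i=\exp(1-i^\alpha)$ with $\alpha>0$, let $\delta$ be as in Theorem 4.2, and fix $\bar\eta<1$. The worst-case cost over $\mathcal F$ at which a Newton–Krylov method reaches the accuracy $\varepsilon$ is at least $(\kappa-o(1))N_{\rm sec}(\varepsilon)$ as $\varepsilon\to0$, where*

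$$\kappa=\big(1-(1+p)^{-1/\alpha}\big)^{-\alpha/(1+\alpha)}>1 .$$

For $p=\alpha=1$ we have $\kappa=\sqrt2$, and $\kappa\to\infty$ as $\alpha\to\infty$.

*Proof.* Write $K=\sum_i\sigma_iu_iv_i^*$ with orthonormal systems $(u_i)$ and $(v_i)$. Put $B_0=\frac12\sum_iv_iu_i^*$ and $A=I-KB_0$. Then $Au_i=\lambda_iu_i$ with $\lambda_i=1-\sigma_i/2$, $\|A\|\le1$ and $\|A^{-1}\|\le2$. Let $\tau=(1-\bar\eta)/5$, and let $\zeta$ be a smooth real function equal to $1$ on $(-\infty,1-2\tau]$ and to $0$ on $[1-\tau,\infty)$. A small constant $\gamma\in(0,\tau]$ is fixed below.

*The equation.* We start with $F_0(x)=Ax+Kb_0$, where $b_0=\gamma\delta\sum_i2^{-i}v_i$. Given $F_k$ and $x_k$, put

$$f_k=F_k(x_k),\qquad L_k(x)=f_k+A(x-x_k),\qquad \Omega_k=\{x:\|L_k(x)\|\le\|f_k\|\}.$$

Suppose that $F_k=L_k$ on a neighbourhood of $\Omega_k$, as is true for $k=0$. The method then produces $x_{k+1}$ with $r_k=L_k(x_{k+1})=q_k(A)f_k$, where $q_k$ is a polynomial of degree at most $m_k$ with $q_k(0)=1$. Define

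$$b_{k+1}=\gamma\|f_k\|^{1+p}\sum_i\pm2^{-i}v_i,\qquad F_{k+1}(x)=F_k(x)+\zeta\Big(\frac{\|L_k(x)\|}{\|f_k\|}\Big)Kb_{k+1},$$

where the $i$-th sign is that of $\langle r_k,u_i\rangle$, and is $+$ if this number is zero.

We have $\|b_{k+1}\|\le\tau\|f_k\|$ and $\|r_k\|\le(1-5\tau)\|f_k\|$. Hence

$$f_{k+1}=r_k+Kb_{k+1},\qquad \|f_{k+1}\|\le(1-4\tau)\|f_k\|,\qquad L_{k+1}=L_k+Kb_{k+1}.$$

On $\Omega_{k+1}$ we have $\|L_k\|\le(1-3\tau)\|f_k\|$. It follows that $F_{k+1}=L_{k+1}$ near $\Omega_{k+1}$, that $\Omega_{k+1}\subset\Omega_k$, and that $x_k\notin\Omega_{k+1}$. The added term therefore vanishes near $x_0,\dots,x_k$, and the earlier steps of the method are unchanged.

Each $F_l$ belongs to $\mathcal F$, with $x^*$ the zero of $L_l$. Indeed, write $F_l=I-K\Phi$, with $\Phi(x)$ equal to $B_0x-b_0$ minus the terms $\zeta(\cdot)b_{k+1}$, $k<l$. Then $\Phi'(x^*)=B_0$. The set $\Omega_k$ has diameter at most $4\|f_k\|$, so

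$$\|\Phi(x^*)\|\le\tfrac12\|x^*\|+\sum_k\|b_k\|\le4\gamma\delta\le\delta .$$

The second derivatives of the added terms have disjoint supports. The $k$-th one is supported in $\Omega_k$ and is $O(\gamma\|f_k\|^{p-1})$. Thus $\|\Phi''(x)\|=O(\gamma\|x-x^*\|^{p-1})$, with a constant depending only on $\bar\eta$, and Lemma 3.1 gives C2) when $\gamma$ is small.

*The residuals.* By the choice of the signs,

$$|\langle f_{k+1},u_i\rangle|=|q_k(\lambda_i)|\,|\langle f_k,u_i\rangle|+\gamma\|f_k\|^{1+p}2^{-i}\sigma_i. \tag{5.1}$$

For $i<j\le m+1$ we have $j^\alpha-i^\alpha\ge\alpha/(m+1)$, and so $|\lambda_i-\lambda_j|\ge c_\alpha\sigma_i/(m+1)$ with $c_\alpha=(1-e^{-\alpha})/2$. Let $q$ be a polynomial of degree at most $m$ with $q(0)=1$. Lagrange's formula for $q(0)$ at the nodes $\lambda_1,\dots,\lambda_{m+1}$ gives

$$\max_{i\le m+1}|q(\lambda_i)|\ge\frac1{m+1}\Big(\frac{c_\alpha}{m+1}\Big)^m\sigma_1\cdots\sigma_m .$$

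Consequently $\gamma\delta\max_i2^{-i}\sigma_i|q(\lambda_i)|\ge e^{-h(m)}$, for a nondecreasing function $h\ge0$ on $[0,\infty)$ with $h(m)\sim m^{1+\alpha}/(1+\alpha)$. We apply this to $q_0\cdots q_{l-1}$ and to $q_{k+1}\cdots q_{l-1}$. By (5.1),

$$\|f_l\|\ge e^{-h(M_l)},\qquad \|f_l\|\ge\|f_k\|^{1+p}\,e^{-h(M_l-M_{k+1})},\quad k<l. \tag{5.2}$$

*The cost.* Let $a(M)$ be the supremum of $-\ln\|f_l\|$ over all methods and all $l$ with $M_l\le M$. By (5.2), $0\le a(M)\le h(M)$. Put $\theta=(1+p)^{-1/\alpha}$. If $\theta M<M_l\le M$, we use (5.2) with the index $k$ for which $M_k\le\theta M<M_{k+1}$. If $M_l\le\theta M$, then $-\ln\|f_l\|\le a(\theta M)$. Altogether,

$$a(M)\le(1+p)\,a(\theta M)+h\big((1-\theta)M\big).$$

Since $(1+p)\theta^{1+\alpha}=\theta$, the finite number $\ell=\limsup_{M\to\infty}(1+\alpha)a(M)/M^{1+\alpha}$ satisfies $\ell\le\theta\ell+(1-\theta)^{1+\alpha}$. Hence $\ell\le(1-\theta)^\alpha$.

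Given $M$, take $F=F_l$ for the last $l$ with $M_l\le M$. All iterates of cost at most $M$ lie in $B(x^*,1)$ and satisfy

$$(1+2\mu)\|x_k-x^*\|\ge\|f_k\|\ge e^{-a(M)}.$$

So the accuracy $\varepsilon$ can be guaranteed at cost $M$ only if

$$(1-\theta)^\alpha M^{1+\alpha}\ge(1-o(1))(1+\alpha)\ln(1/\varepsilon).$$

The assertion now follows from (4.4) and Theorem 4.2. □
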